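# Inverse Ackermann Regret in Multi-batch Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-batch Reinforcement Learning (RL), one policy is deployed per batch, and the subjects of a batch recruit those of the next one. Once this crowd grows geometrically, data become abundant, but every poor deployment removes a fixed fraction of all future returns. We ask how much logarithmic utility is lost by an owner who has to learn the environment and who picks each policy from a finite catalogue of viable policies.

We determine the optimal loss after $B$ batches up to an additive constant. It equals $\frac{c_1}{2}\ln^* B+c_2\ln^{**}B+c_3\ln^{***}B+\cdots$, a finite sum along the inverse Ackermann hierarchy. The first term pays for checking that the favoured policy is the best, the second for checking that these checks are the cheapest, and so on. The coefficients obey an explicit recursion, and every term has a matching lower bound. A two-action stopping problem with $H$ stages already has $H$ non-zero terms. With freely weighted portfolios of policies, the loss is bounded.

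**Keywords:** Multi-Batch Reinforcement Learning, Instance-Optimal Regret, Inverse Ackermann Hierarchy

## 1 Introduction

In the *online* setting, each decision brings one sample. The optimal regret after $T$ decisions is then asymptotic to $c\ln T$, where $c$ is the value of a linear program over exploration rates [4, 6]. The learner must also learn the solution of this program, and the cost of doing so is less well understood. Jun and Zhang [5] pay a $\ln\ln T$ term to separate hypotheses that call for different exploration, and they show that such a term can be necessary. Wagenmaker and Foster [9] study the same difficulty in finite time. When the learner groups its samples into batches of its own choosing, attention turns to the number of batches it needs [10], which is sometimes an iterated logarithm [1].

In the *multi-batch* setting of Laroche and Tachet des Combes [8], the batch size is an outcome of past deployments. They show that, if the policies converge, the crowd of subjects either dies out or grows geometrically, apart from degenerate cases. They evaluate a service by the logarithm of its cumulative return, and they recommend portfolios of policies. A follow-up [7] bounds the regret of an optimistic bandit algorithm for a capped crowd. Neither work determines what learning costs in the geometric mode, or how much of that cost a portfolio saves. This is the question we answer.

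The mechanism is the following. Batch $\beta$ holds $e^{\Theta(\beta)}$ subjects, so a test made at that time errs with probability $\exp(-e^{\Theta(\beta)})$. Its conclusion can be trusted for doubly exponentially many batches, which leads to $\frac12\ln^*B$ tests. Each test costs a constant amount of utility, so the owner wants the cheapest one. That a test is the cheapest is again a statistical conclusion, which must be re-tested on a slower schedule. This second step is the analogue of the one in [5]. Here it can be iterated, and every iteration can be priced exactly.

The article establishes three results:

- The optimal regret has an exact expansion, with bounded remainder, in the scale $\ln^*B,\ln^{**}B,\dots$ This covers tabular Markov Decision Processes (MDPs) with a known transition graph. It requires neither a unique optimal policy nor continuity of the coefficients.
- Expansions of every length occur, on open sets of instances of an elementary stopping problem.
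- Freely weighted portfolios have bounded regret, so the expansion measures exactly what they save.

To our knowledge, no expansion of an optimal regret down to a bounded remainder was previously available for general structured classes.

## 2 Multi-Batch Process with a Finite Catalogue

Let $\Omega$ be a finite set of trajectories. A trajectory $\tau$ has a performance $\rho(\tau)$ and enrolls $g(\tau)\in\{0,\dots,G\}$ subjects for the next batch. Let $\Pi$ be a catalogue of $K$ policies. An environment $M=(M_\pi)_{\pi\in\Pi}$ specifies the law of the trajectory under each policy, and it belongs to a known class $\mathcal M$. Two environments *agree on* $U\subseteq\Pi$ if their laws coincide for every $\pi\in U$. We write

$$m_\pi=\sum_{\tau}M_\pi(\tau)g(\tau)\qquad\text{and}\qquad m_*=\max_{\pi\in\Pi} m_\pi .$$

> **Process 1:** One policy per batch
>
> **Input:** initial crowd $\kappa_1\ge1$, algorithm $\alpha$, unknown environment $M\in\mathcal M$.
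>
> **for** $\beta=1,2,\dots$, as long as $\kappa_\beta>0$, **do**
>
> **Step 1:** $\alpha$ selects $\pi_\beta\in\Pi$ from the past data.
>
> **Step 2:** a dataset $\mathcal D_\beta$ of $\kappa_\beta$ independent trajectories is drawn from $M_{\pi_\beta}$.
>
> **Step 3:** the next crowd is $\kappa_{\beta+1}=\sum_{\tau\in\mathcal D_\beta}g(\tau)$.

Let $\mathcal J_B=\sum_{\beta\le B}\sum_{\tau\in\mathcal D_\beta}\rho(\tau)$ be the cumulative return, and let $\mathcal S$ be the event that the crowd never vanishes. With the logarithmic utility of [8], the regret in the geometric mode is

$$\mathcal R_B(M)=B\ln m_*-\mathbb E_M\big[\ln(1+\mathcal J_B)\,\big|\,\mathcal S\big].\tag{1}$$

**Remark 1.** *The scope of Process 1 is as follows.*

*(i) The algorithm may be randomized. As in [6], it is not told the horizon $B$.*

*(ii) Random enrollments and performances are covered by recording them in the trajectory.*

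*(iii) The catalogue may consist of all deterministic policies of a finite MDP. It may also contain stochastic policies, or A/B tests with fixed traffic shares.*

## 3 Analysis

The next two assumptions are in force throughout. All proofs are in the appendix. Constants, including those in $O(\cdot)$, may depend on everything except the batch indices $\beta$ and $B$.

**Assumption 1.** *(i) The catalogue is profitable and viable: $\rho$ takes values in $(0,1]$, and $m_\pi>1$ for all $\pi\in\Pi$ and $M\in\mathcal M$.*

*(ii) For each $\pi$, the support of $M_\pi$ is the same for all $M\in\mathcal M$.*

**Assumption 2.** *The class $\mathcal M\subseteq\mathbb R^{\Pi\times\Omega}$ is countable or semi-algebraic.*

Assumption 1 still allows the crowd to die out by chance. A semi-algebraic set is a finite union of sets, each defined by finitely many polynomial equalities and strict inequalities. Finite-horizon tabular MDPs with a given transition graph and unknown positive transition probabilities form such a class. So do their subclasses defined by polynomial constraints, such as $m_\pi>1$.

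Let $\mathcal F_\beta$ denote the information available just before $\mathcal D_\beta$ is drawn, and set $R_B=\sum_{\beta\le B}\ln(m_*/m_{\pi_\beta})$.

**Proposition 1.** *For each $M$, there are $t,C>0$ and $\theta<1$ such that every algorithm satisfies:*

*(i) $\mathbb P(\mathcal S\mid\mathcal F_\beta)\ge1-e^{-t\kappa_\beta}$.*

*(ii) $\mathbb E[\kappa_\beta^{-1};\,\kappa_\beta>0]\le C\theta^\beta$.*

*(iii) On $\mathcal S$, the quantity $\sup_B|B\ln m_*-\ln(1+\mathcal J_B)-R_B|$ is bounded by an integrable random variable. Hence $\mathcal R_B(M)=\mathbb E[R_B\mid\mathcal S]+O(1)$.*

By Proposition 1, the best regret of an owner who knows $M$ is $O(1)$. Equation 1 therefore measures the cost of learning. We now introduce the objects that determine this cost.

**Definition 1.** *Audits and their costs are defined by induction on a level $j$. At level 0, let $\mathcal A_0=\Pi$, $U(\pi)=\{\pi\}$ and $\ell_0(M,\pi)=-\ln m_\pi$. At any level, let*

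$$c_j(M)=\min_{a\in\mathcal A_j}\ell_j(M,a),\qquad \Delta_j(M,a)=\ell_j(M,a)-c_j(M),$$

*and call $a$ **optimal** for $M$ if $\Delta_j(M,a)=0$. The next level is built as follows:*

*(i) $\mathcal A_{j+1}$ is the set of non-empty subsets $F$ of $\mathcal A_j$, and $U(F)=\bigcup_{a\in F}U(a)$.*

*(ii) $F$ is **conclusive** for $M$ if every $M'\in\mathcal M$ that agrees with $M$ on $U(F)$ has an optimal level-$j$ audit in $F$.*

*(iii) $\ell_{j+1}(M,F)=\sum_{a\in F}\Delta_j(M,a)$ if $F$ is conclusive for $M$, and $\ell_{j+1}(M,F)=\infty$ otherwise.*

Thus $c_1$ is the cost of the cheapest set of policies whose exact laws identify a best policy. It is an integer counterpart of the linear program of [4], and it involves no Kullback–Leibler divergence. Likewise, $c_2$ is the smallest surcharge for identifying such a cheapest set.

**Proposition 2.** *For every $M\in\mathcal M$:*

*(i) All the $c_j(M)$ are finite.*

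*(ii) $\ell_j(M,a)$ depends on $M$ only through $(M_\pi)_{\pi\in U(a)}$.*

*(iii) There is a depth $d(M)\le K-1$ such that $c_j(M)>0$ for $1\le j\le d(M)$, and $c_j(M)=0$ for $j>d(M)$.*

Consider first an unstructured bandit, in which any arm can be made the best without changing the others. Only $\Pi$ is conclusive at level 1, so $c_1=\sum_\pi\ln(m_*/m_\pi)$ and $c_2=0$.

Sequential structure gives much greater depth. In the *funnel* with $H$ stages, each subject starts at stage 1, and at stage $i\le H$ the service either stops or continues. Stopping ends the trajectory with $g=2$. Continuing has three outcomes, with unknown positive probabilities:

- with probability $p_i$, the trajectory ends with $g=3$;
- with probability $q_i$, it ends with $g=1$;
- with probability $r_i$, it moves to stage $i+1$.

At stage $H+1$ the service must stop. We take $\rho\equiv1$. The catalogue consists of the deterministic policies $\pi^0,\dots,\pi^H$, where $\pi^k$ continues at the first $k$ stages and then stops. We write $m_k$ for $m_{\pi^k}$. The class of all such funnels satisfies both assumptions.

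**Proposition 3.** *A funnel with $q_i>1/2$ for all $i$ has depth $H=K-1$, and $c_j=\ln(m_{j-1}/m_j)$ for $1\le j\le H$.*

To use an audit $F$ of level $j\ge1$, the learner needs its *verdict*. The verdict is "abort" if $\ell_j(M,F)=\infty$. Otherwise it names the first optimal member of $F$, in some fixed order, and says whether $\ell_j(M,F)=0$. By Proposition 2(ii), the verdict is a function of $M_{U(F)}=(M_\pi)_{\pi\in U(F)}$. This function is usually discontinuous, but it can still be recovered from approximate data.

**Proposition 4.** *For each audit $F$ of level at least 1, there is a map $\mathrm{Test}_F$ with the following property. Every $M\in\mathcal M$ has an $\epsilon_M>0$ such that $\mathrm{Test}_F(\widehat M,\epsilon)$ is the true verdict whenever $\|\widehat M-M_{U(F)}\|_\infty\le\epsilon\le\epsilon_M$.*

> **Algorithm 1:** Nested audits
>
> $\mathrm{Run}_0(\pi)$ deploys $\pi$ for one batch. For $j\ge1$, $\mathrm{Run}_j(F)$ does the following.
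>
> **Step 1:** call $\mathrm{Run}_{j-1}(a)$ once for each $a\in F$.
>
> **Step 2:** for each $\pi\in U(F)$, let $\widehat M_\pi$ be the empirical law of the last batch of Step 1 that used $\pi$. Let $\kappa$ be the smallest size of these batches. Compute $\mathrm{Test}_F(\widehat M,\kappa^{-1/4})$.
>
> **Step 3:** unless the result is "abort", call $\mathrm{Run}_{j-1}$ on the named member of $F$, $\lceil e^{\sqrt\kappa}\rceil$ times in a row.
>
> **Main loop:** order $\mathcal A_K$ cyclically and call $\mathrm{Run}_K(F)$ repeatedly. Keep $F$ if its test reports zero cost, and move to the next audit otherwise.

It remains to define the scales of the expansion. Let $\Lambda_0=\ln$, and let $\Lambda_{j+1}(x)$ be the number of applications of $\Lambda_j$ needed to bring $x$ to a value at most 1. The functions $\Lambda_1=\ln^*$, $\Lambda_2=\ln^{**},\dots$ form the inverse Ackermann hierarchy. Set

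$$\lambda_0(B)=B,\qquad\lambda_1(B)=\tfrac12\ln^*B,\qquad\lambda_j(B)=\Lambda_j(B)\quad(j\ge2).$$

A constant algorithm has bounded regret in the environments that suit it, so a lower bound must assume good behaviour across the class.

**Definition 2.** *For $j\ge0$, an algorithm is **$j$-efficient** if, for every $M\in\mathcal M$, there is $\gamma\in(0,1)$ such that*

$$\mathcal R_B(M)\le\sum_{i=1}^{j}c_i(M)\lambda_i(B)+O\big(\lambda_j(B)^\gamma\big).$$

For $j=0$, this only asks for regret $O(B^\gamma)$ with some $\gamma<1$. That is weaker than the consistency condition of [6], which asks it for every $\gamma>0$.

**Theorem 1.** *(i) For every $M\in\mathcal M$, Algorithm 1 satisfies $\mathcal R_B(M)=\Phi_M(B)+O(1)$, where*

$$\Phi_M(B)=\sum_{j=1}^{d(M)}c_j(M)\lambda_j(B)=\frac{c_1(M)}2\ln^*B+c_2(M)\ln^{**}B+c_3(M)\ln^{***}B+\cdots\tag{2}$$

*Almost surely on $\mathcal S$, the ratio of $\mathcal J_B$ to $m_*^B\,e^{-\Phi_M(B)}$ stays bounded away from $0$ and $\infty$.*

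*(ii) For every $j\ge0$, every $j$-efficient algorithm satisfies, for every $M\in\mathcal M$,*

$$\mathcal R_B(M)\ge\sum_{i=1}^{j+1}c_i(M)\lambda_i(B)-O(1).\tag{3}$$

Attaining the first $j$ terms across the class, in the sense of Definition 2, thus forces the next term. In particular, an algorithm whose regret is at most $\Phi_M(B)+O(1)$ in every environment cannot beat $\Phi_M(B)$ by more than a constant in any environment.

For example, the funnel with $H=3$ and $(p_i,q_i,r_i)=(\frac15,\frac35,\frac15)$ has $m_k=(3+5^{-k})/2$. Its optimal regret is

$$\tfrac12\ln\tfrac54\cdot\ln^*B+\ln\tfrac{20}{19}\cdot\ln^{**}B+\ln\tfrac{95}{94}\cdot\ln^{***}B+O(1).$$

**Corollary 1.** *If $c_1(M)>0$, then almost surely on $\mathcal S$, a $0$-efficient algorithm deploys both optimal and suboptimal policies infinitely often.*

In such environments, the pathwise convergence of policies displayed in Assumption 3 of [8] is incompatible with efficient learning. The picture changes when the owner may split each crowd freely among the policies of $\Pi$.

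**Proposition 5.** *With such portfolios, one algorithm achieves $\mathcal R_B(M)=O(1)$ for every $M\in\mathcal M$.*

## 4 Concluding recommendations

The recommendation of portfolios in [8] can now be quantified. In the geometric mode, free traffic splitting is worth $\Phi_M(B)+O(1)$ in logarithmic utility. This gain is unbounded whenever $c_1(M)>0$, although it grows extremely slowly. The share of exploratory traffic should shrink as the crowd grows, because a finite menu of A/B tests is just another catalogue, to which Theorem 1 applies.

Without portfolios, an owner should never settle on a policy for good when $c_1(M)>0$. Early caution, by contrast, is free at this level of precision. One may follow any safe algorithm until the crowd reaches a size $n$, and only then start Algorithm 1. By Proposition 1, this lowers the survival probability of the safe algorithm by at most $e^{-tn}$. The initial phase has integrable length, so Equation 2 is unchanged.

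These conclusions are asymptotic. The remainder can be enormous, and Algorithm 1 is a proof of attainability rather than a practical method. We have not treated unknown supports, catalogues containing policies with $m_\pi\le1$, or algorithms tuned to a known horizon.

## Appendix: Proofs

The letter $C$ denotes deterministic constants that may change from line to line.

### A.1 Proof of Proposition 1

For later use, we allow the subjects of a batch to follow different policies of $\Pi$. In that case, $m_{\pi_\beta}$ stands for the average of their means.

(i) Since all $m_\pi>1$, there is $t>0$ with $\sum_\tau M_\pi(\tau)e^{-tg(\tau)}\le e^{-t}$ for all $\pi$. Then $e^{-t\kappa_\beta}$ is a non-negative supermartingale that equals 1 once the crowd has vanished. This gives (i).

(ii) Fix $1<\mu<\min_\pi m_\pi$, and let $\kappa'$ be the crowd enrolled by $\kappa\ge1$ subjects. Let $X=1/\kappa'$ if $\kappa'>0$, and $X=0$ otherwise. Hoeffding's inequality gives $\mathbb P(\kappa'<\mu\kappa)\le e^{-\kappa/C}$. Hence there are $\bar\kappa$ and $\theta_0<1$ such that $\mathbb EX\le\theta_0/\kappa$ for all $\kappa\ge\bar\kappa$.

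Every policy enrolls at least two subjects with positive probability. So there is $\delta>0$ with $\mathbb P(\kappa'\ge2\kappa)\ge\delta$ for all $\kappa<\bar\kappa$. Choose $A$ with $\delta e^{A/(2\bar\kappa)}>1$, and put $\psi(x)=1-e^{-Ax}$.

For $\kappa<\bar\kappa$,

$$\mathbb E\psi(X)\le1-\delta e^{-A/(2\kappa)}<\psi(1/\kappa).$$

For $\kappa\ge\bar\kappa$, Jensen's inequality gives $\mathbb E\psi(X)\le\psi(\theta_0/\kappa)$. The ratio $\psi(\theta_0/\kappa)/\psi(1/\kappa)$ is below 1 and tends to $\theta_0$. Thus $\mathbb E\psi(X)\le\theta\,\psi(1/\kappa)$ for a single $\theta<1$ and all $\kappa$. Iterating this, and using $\psi(x)\ge\psi(1)x$ on $[0,1]$, proves (ii). By the Cauchy–Schwarz inequality, we also get

$$\sum_\beta\mathbb E\big[\kappa_\beta^{-1/2};\,\kappa_\beta>0\big]<\infty.\tag{4}$$

(iii) On $\{\kappa_\beta>0\}$, let $x_\beta=\kappa_{\beta+1}/(m_{\pi_\beta}\kappa_\beta)$. Given $\mathcal F_\beta$, it has mean 1 and variance at most $G^2/\kappa_\beta$. If $x_\beta\ge1/2$, then $|\ln x_\beta|\le2|x_\beta-1|$. The event $0<x_\beta<1/2$ has conditional probability at most $4G^2/\kappa_\beta$, and on it $|\ln x_\beta|\le\ln(G\kappa_\beta)$. Therefore

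$$\mathbb E\big[|\ln x_\beta|;\,\kappa_{\beta+1}>0\,\big|\,\mathcal F_\beta\big]\le C\kappa_\beta^{-1/2}.$$

By Equation 4, the sum $Y$ of the $|\ln x_\beta|$ over all $\beta$ with $\kappa_{\beta+1}>0$ is integrable. On $\mathcal S$, each $\kappa_\beta$ is within a factor $e^Y$ of $\kappa_1\prod_{\beta'<\beta}m_{\pi_{\beta'}}$. Moreover $\mu<m_{\pi_\beta}\le G$, and

$$(\min\rho)\,\kappa_B\le1+\mathcal J_B\le2\sum_{\beta\le B}\kappa_\beta .$$

Summing a geometric series yields $|\ln(1+\mathcal J_B)-\sum_{\beta\le B}\ln m_{\pi_\beta}|\le Y+C$. ∎

### A.2 Proof of Proposition 2

(i) Only $M$ agrees with $M$ on all of $\Pi$. So the level-1 audit $\Pi$ has finite cost. Suppose that $a\in\mathcal A_j$ has finite cost and $U(a)=\Pi$, and let $a^*\in\mathcal A_j$ be optimal. Then $\{a,a^*\}$ has the same two properties at level $j+1$.

(ii) The claim is clear at level 0. Whether $F\in\mathcal A_{j+1}$ is conclusive depends only on $M_{U(F)}$. If it is, then $c_j(M)=\min_{a\in F}\ell_j(M,a)$. The claim follows by induction.

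(iii) Let $O_j$ be the set of optimal level-$j$ audits, viewed as a member of $\mathcal A_{j+1}$, and let $Z_j=U(O_j)$. Take $F\in O_{j+1}$. Supersets of conclusive audits are conclusive, so $F\cup O_j\in O_{j+1}$. Hence $Z_j\subseteq Z_{j+1}$.

Suppose that $Z_j=Z_{j+1}$, and let $M'$ agree with $M$ on $Z_j$. Since $F$ is conclusive and $U(F)\subseteq Z_j$, part (ii) gives $c_j(M')=c_j(M)$. By (ii) again, the members of $O_j$ are optimal for $M'$. So $O_j$ is conclusive, and $c_{j+1}(M)=0$. Since $Z_0\neq\emptyset$, the inclusion $Z_j\subseteq Z_{j+1}$ is strict at most $K-1$ times. At most $K-1$ of the numbers $c_1,c_2,\dots$ are therefore positive.

Finally, suppose that $j\ge1$ and $\ell_j(M,a)=0$. Costs are non-negative at this level, so $a$ is optimal for every $M'$ that agrees with $M$ on $U(a)$. Then $\{a\}$ is conclusive, and $c_{j+1}(M)=0$. ∎

### A.3 Proof of Proposition 3

Let $h(a)=\max\{k:\pi^k\in U(a)\}$. Two funnels agree on $U(a)$ exactly when their first $h(a)$ stages have the same parameters.

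Put $w_i=r_1\cdots r_{i-1}$, so that $m_i=m_{i-1}+w_i(p_i-q_i)$. Since $g\le3$,

$$m_k\le m_i+w_ir_i=m_{i-1}+w_i(1-2q_i)\qquad\text{for all }k\ge i.\tag{5}$$

Let $\mathcal G_j$ be the set of funnels with $q_i>1/2$ for all $i\le j$, and set $m_{-1}=1$. Define the audits $a_{0,k}=\pi^k$ and, for $k\ge j+1$, $a_{j+1,k}=\{a_{j,j},a_{j,k}\}$. Note that $h(a_{j,k})=k$. We show by induction on $j\le H$ that every $M\in\mathcal G_j$ satisfies:

(a) Each $a\in\mathcal A_j$ of finite cost has $h(a)\ge j$ and $\ell_j(M,a)\ge\ln(m_{j-1}/m_{h(a)})$.

(b) $\ell_j(M,a_{j,k})=\ln(m_{j-1}/m_k)$ for $j\le k\le H$.

Both statements are immediate for $j=0$. Assume them for some $j<H$, and let $M\in\mathcal G_{j+1}$. By Equation 5, $m_k<m_j$ for all $k>j$. Hence

$$a_{j,j}\text{ is optimal and }c_j(M)=\ln(m_{j-1}/m_j),\qquad\text{for every }M\in\mathcal G_{j+1}.\tag{6}$$

To prove (a), let $F\in\mathcal A_{j+1}$ have finite cost. Its members have finite cost, so they all satisfy $h(a)\ge j$. Suppose that $h(F)=j$. Modify stage $j+1$ so that $p_{j+1}>q_{j+1}$. The resulting funnel $M'$ lies in $\mathcal G_j$, agrees with $M$ on $U(F)$, and has $m'_{j+1}>m_j$. For every $a\in F$,

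$$c_j(M')\le\ln(m_{j-1}/m'_{j+1})<\ln(m_{j-1}/m_j)\le\ell_j(M,a)=\ell_j(M',a).$$

This contradicts the conclusiveness of $F$, so $h(F)\ge j+1$. By Equation 6, a member $a$ with $h(a)=h(F)$ has $\Delta_j(M,a)\ge\ln(m_j/m_{h(F)})$. This proves (a).

To prove (b), let $k\ge j+1$. Every funnel that agrees with $M$ on $U(a_{j+1,k})$ lies in $\mathcal G_{j+1}$. By Equation 6, $a_{j+1,k}$ is conclusive, and its cost is $\ln(m_j/m_k)$. This completes the induction.

For $M\in\mathcal G_H$, Equation 6 gives $c_j$ for $j<H$, while (a) and (b) give $c_H$. The values $c_1,\dots,c_H$ are positive by Equation 5. ∎

### A.4 Proof of Proposition 4

We first show that the set of points $M_{U(F)}$ with a given verdict is a countable union of compact sets. This is clear if $\mathcal M$ is countable.

Otherwise we use the Tarski–Seidenberg theorem [2]: a set defined from semi-algebraic sets by Boolean operations and real quantifiers is semi-algebraic. The function $e^{-\ell_0(M,\pi)}=m_\pi$ is linear in $M$. Suppose that all the functions $e^{-\ell_j(\cdot,a)}$ have semi-algebraic graphs, with $e^{-\infty}=0$. Then so does their maximum $e^{-c_j}$, and conclusiveness at level $j+1$ is a semi-algebraic condition. On that condition, $e^{-\ell_{j+1}}$ is a product of ratios $e^{-\ell_j}/e^{-c_j}$, and it is zero elsewhere. By induction, all these functions are semi-algebraic, and so is the set of points with a given verdict. Such a set is a finite union of intersections of a closed set with an open set, hence a countable union of compact sets.

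We conclude with an enumeration argument in the style of Dembo and Peres [3]. List compact sets $Q_1,Q_2,\dots$ whose union is $\{M_{U(F)}:M\in\mathcal M\}$ and on each of which the verdict is constant. Let $\mathrm{Test}_F(\widehat M,\epsilon)$ be the verdict of the first $Q_n$ within distance $\epsilon$ of $\widehat M$, or "abort" if there is none.

Given $M$, let $Q_n$ be the first set containing $M_{U(F)}$. Choose $\epsilon_M>0$ so that $Q_1,\dots,Q_{n-1}$ are at distance greater than $2\epsilon_M$ from $M_{U(F)}$. Under the stated condition, the test selects $Q_n$. ∎

### A.5 A counting lemma

Write $f^{\circ n}$ for the $n$-th iterate of $f$. Fix $b>0$ and define

$$L(s)=\lceil\exp\exp(s^b)\rceil,\qquad f_0(s)=s+1,\qquad f_{j+1}(s)=f_j^{\circ L(s)}(s).$$

Each $f_j$ is increasing and satisfies $f_j(s)>s$. Let $s_{j,k}=f_j^{\circ k}(1)$ and $N_j(B)=|\{k\ge0:s_{j,k}\le B\}|$.

**Lemma 1.** *For all $b>0$ and $j\ge0$, we have $N_j(B)=\lambda_j(B)+O(1)$.*

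*Proof.* The functions $\Lambda_j$ are non-decreasing. For large $x$, they satisfy

$$\Lambda_j(x)\le\ln x\qquad\text{and}\qquad\Lambda_{j+1}(x)=1+\Lambda_{j+1}(\Lambda_j(x)).\tag{7}$$

It follows that $\Lambda_j(e^x)\le\Lambda_j(x)+1$ for $j\ge1$ and large $x$. All inequalities below are for large $k$.

The case $j=0$ is trivial. For $j=1$, we have $s_{1,k+1}=s_{1,k}+L(s_{1,k})$. The sequences $u_k=s_{1,k}^{b/2}$ and $v_k=s_{1,k}^{2b}$ then satisfy

$$u_{k+1}\ge\exp\exp u_k\qquad\text{and}\qquad v_{k+1}\le\exp\exp v_k.$$

Taking a fixed positive power changes $\ln^*$ by $O(1)$. So $\ln^*s_{1,k}=2k+O(1)$, which is the claim.

Now assume the claim for some $j\ge1$, and write $s_k=s_{j+1,k}$. This is a subsequence of $(s_{j,n})_n$, and $N_j(s_{k+1})=N_j(s_k)+L(s_k)$ lies between $L(s_k)$ and $2L(s_k)$. The induction hypothesis gives

$$s_k\le\Lambda_j(s_{k+1})\le\exp^{\circ3}(s_k).$$

The left inequality and Equation 7 yield $\Lambda_{j+1}(s_{k+1})\ge1+\Lambda_{j+1}(s_k)$. For $y_k=\exp^{\circ4}(s_k)$, the right inequality yields $\Lambda_j(y_{k+1})\le\exp^{\circ3}(s_k)+4\le y_k$. Hence $\Lambda_{j+1}(y_{k+1})\le1+\Lambda_{j+1}(y_k)$. Since $s_k\le y_k$, we obtain $\Lambda_{j+1}(s_k)=k+O(1)$. ∎

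### A.6 Proof of Theorem 1(ii)

**Windows.** Take $b=2$. The *level-$j$ windows* are the sets of batches $[s_{j,k},s_{j,k+1})$. A level-$(j+1)$ window starting at $s$ is the union of $L(s)$ level-$j$ windows, which we call its children. By Lemma 1, the number $n_j(B)$ of level-$j$ windows contained in $[1,B]$ is $\lambda_j(B)+O(1)$.

A window is *completed* if the crowd is positive after its last batch. A completed level-$j$ window $W$ defines an audit $a(W)\in\mathcal A_j$. At level 0 this is the deployed policy, and at higher levels it is the set of the audits of the children. We call a completed window *faulty* for $M$ if $\ell_j(M,a(W))=\infty$. Let $X_j(M)$ be the total number of faulty windows of level at most $j$, and let $\bar c(M)=\max_{i\ge1}c_i(M)$.

**A pathwise inequality.** On $\mathcal S$, for all $j$ and $B$,

$$R_B-\sum_{i=1}^jc_i(M)\,n_i(B)\ \ge\ \sum_W\Delta_j(M,a(W))-\bar c(M)X_j(M),\tag{8}$$

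where $W$ ranges over the non-faulty level-$j$ windows contained in $[1,B]$.

To see this, define the excess of a level-0 window $\{\beta\}$ as $\Delta_0(M,\pi_\beta)$. Define the excess of a window of level $i\ge1$ as the total excess of its children minus $c_i(M)$.

The children of a non-faulty window $W$ are non-faulty, and each member of $a(W)$ is the audit of at least one child. By induction on $i$, a non-faulty level-$i$ window therefore has excess at least $\Delta_i(M,a(W))\ge0$. By a second induction, any window has excess at least $-\bar c(M)$ times the number of faulty windows it contains, itself included.

Now partition $[1,B]$ into maximal windows of level at most $j$. Their excesses add up to the left side of Equation 8, which proves it.

**Faulty windows are rare.** We show by induction on $j$ that a $j$-efficient algorithm satisfies

$$\mathbb E_MX_{j+1}(M)<\infty\qquad\text{for all }M\in\mathcal M.\tag{9}$$

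We have $X_0=0$. For $j\ge1$, Equation 7 gives $\lambda_j=O(\lambda_{j-1}^{1/2})$, so $j$-efficiency implies $(j-1)$-efficiency. In both cases we may assume that $\mathbb E_MX_j(M)<\infty$ for all $M$.

Fix $M$. At most $X_j(M)$ windows of level $j+1$ have a faulty child. Any other faulty window of that level has an audit $F$ that is not conclusive, although all its members have finite cost. There are finitely many such $F$, so it suffices to treat one of them.

Since $F$ is not conclusive, some $M'\in\mathcal M$ agrees with $M$ on $U(F)$ and has no optimal audit in $F$. By Proposition 2(ii), there is $\epsilon>0$ with $\epsilon\le\Delta_j(M',a)<\infty$ for all $a\in F$.

Let $W=[s,B]$ be a level-$(j+1)$ window, and let $E$ be the event that $W$ is completed with $a(W)=F$. Apply Equation 8 in the environment $M'$. On $E$, the sum on its right side is at least $\epsilon L(s)$, and it is always non-negative. Take expectations given $\mathcal S$, and use Proposition 1(iii), the induction hypothesis and $j$-efficiency. For some $\gamma\in(0,1)$, we get

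$$\epsilon L(s)\,\mathbb P_{M'}(E\mid\mathcal S)\le C\big(1+\lambda_j(B)^\gamma\big)\le CL(s)^\gamma,$$

where the last step uses $n_j(B)\le s+L(s)$. The constant does not depend on $W$. Since $E\in\mathcal F_{B+1}$ and $\kappa_{B+1}\ge1$ on $E$, Proposition 1(i) gives

$$\mathbb P_{M'}(E)\le C\,\mathbb P_{M'}(E\cap\mathcal S)\le CL(s)^{\gamma-1}.$$

We now change measure, as in [6]. By Assumption 1(ii), $M_\pi\le\xi M'_\pi$ for all $\pi$ and some finite $\xi\ge1$. At most $\kappa_1G^s$ trajectories are drawn before batch $s$. On $E$, those drawn during $W$ have the same likelihood under $M$ and $M'$. Hence

$$\mathbb P_M(E)\le\xi^{\kappa_1G^s}\,\mathbb P_{M'}(E)\le C\exp\big(\kappa_1G^s\ln\xi-(1-\gamma)e^{s^2}\big).$$

This is summable over $s$, which proves Equation 9.

**Conclusion.** Equation 8 at level $j+1$ gives, on $\mathcal S$,

$$R_B\ge\sum_{i=1}^{j+1}c_i(M)\lambda_i(B)-C\big(1+X_{j+1}(M)\big).\tag{10}$$

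Equation 3 follows from Equation 9 and Proposition 1(iii). ∎

### A.7 Proof of Theorem 1(i)

Fix $M$, and take $\epsilon_M$ small enough to serve all audits of level at most $K$. The *cost* and the *gap* of a call $\mathrm{Run}_j(a)$ are $\ell_j(M,a)$ and $\Delta_j(M,a)$. Its *children* are the calls that it makes directly. A call of level at least 1 is *wrong* if its test returns a false verdict, and *right* otherwise.

**Two integrable variables.** Let $V$ be the sum of $\lceil e^{\sqrt\kappa}\rceil$ over all wrong calls, with $\kappa$ as in Step 2 of Algorithm 1.

Call a non-empty batch $\beta$ *unreliable* if $\kappa_\beta^{-1/4}>\epsilon_M$, or if its empirical law is farther than $\kappa_\beta^{-1/4}$ from $M_{\pi_\beta}$. By Proposition 4, every wrong call uses an unreliable batch in its test, and this batch has size at least $\kappa$. Each batch lies in one call of each level, so

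$$V\le K\sum_{\beta\text{ unreliable}}\big\lceil e^{\sqrt{\kappa_\beta}}\big\rceil .$$

By Hoeffding's inequality, batch $\beta$ is unreliable with conditional probability at most $Ce^{-2\sqrt{\kappa_\beta}}$. The constant absorbs the finitely many sizes below $\epsilon_M^{-4}$. Proposition 1(ii) then gives $\mathbb EV<\infty$.

Let $T$ be the last $\beta$ with $0<\kappa_\beta<e^{2\sqrt\beta}$, or 0 if there is none. By Proposition 1(ii) and Markov's inequality,

$$\mathbb ET\le C\sum_\beta\beta\, e^{2\sqrt\beta}\theta^\beta<\infty.$$

The rest of the argument is pathwise on $\mathcal S$.

**Exceptional calls.** By Proposition 2(iii), some level-$K$ audit has zero cost. In a stretch of consecutive right level-$K$ calls, the main loop reaches such an audit within $|\mathcal A_K|$ calls and then keeps it. There are at most $V$ wrong calls. Hence at most $C(1+V)$ level-$K$ calls have non-zero cost.

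Let $I_j$ be the number of level-$j$ calls of infinite cost, so that $I_K\le C(1+V)$. There are three kinds of call at level $j\ge1$:

- A right call of finite cost has only children of finite cost.
- A right call of infinite cost aborts, so it has at most $|\mathcal A_{j-1}|$ children.
- The wrong calls have at most $CV$ children altogether.

Thus $I_{j-1}\le C(I_j+V)$, and every $I_j$ is at most $C(1+V)$. We say that a call is *exceptional* if it is wrong or has infinite cost. The exceptional calls and their children number at most $C(1+V)$.

**Number of calls.** Every aborted call is exceptional. Call a call *clean* if neither it nor any of its descendants aborts. All but $C(1+V)$ calls are clean.

Take $b=1/2$ in Lemma 1. A clean call that starts at a batch $s>T$ has $\kappa\ge e^{2\sqrt s}$, so it has at least $L(s)$ children, all clean. By induction on $j$, the batch that follows such a level-$j$ call has index at least $f_j(s)$. Since $f_j$ is increasing, at most $N_j(B)$ such calls start by batch $B$. The total number $\nu_j$ of level-$j$ calls started by batch $B$ therefore satisfies

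$$\nu_j\le\lambda_j(B)+C(1+T+V).$$

**Telescoping.** Let $D_j$ be the sum of the gaps of the level-$j$ calls of finite cost started by batch $B$. Then $D_0=R_B$ and $D_K\le C(1+V)$.

Consider a call $\mathrm{Run}_j(F)$ that is not exceptional. Its children in Step 3 have zero gap. The gaps of its children in Step 1 add up to $\ell_j(M,F)=c_j(M)+\Delta_j(M,F)$. Finite gaps are non-negative and bounded, so

$$D_{j-1}\le D_j+c_j(M)\,\nu_j+C(1+V).$$

Summing over $j=1,\dots,K$ gives

$$R_B\le\Phi_M(B)+C(1+T+V).\tag{11}$$

By Proposition 1(iii), $\mathcal R_B(M)\le\Phi_M(B)+O(1)$ for every $M$. Algorithm 1 is therefore $K$-efficient, and Theorem 1(ii) supplies the matching lower bound. The almost sure statement follows from Equations 9, 10 and 11 together with Proposition 1(iii). ∎

### A.8 Proof of Corollary 1

Equations 9 and 10 with $j=0$ show that $R_B\to\infty$ almost surely on $\mathcal S$. So suboptimal policies are deployed infinitely often. Suppose that optimal policies were deployed only finitely often, with positive probability given $\mathcal S$. Fatou's lemma would then give $\liminf_B\mathbb E[R_B\mid\mathcal S]/B>0$, which contradicts 0-efficiency. ∎

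### A.9 Proof of Proposition 5

When $\kappa_\beta\ge K^2$, assign each policy to a test group of $\lfloor\sqrt{\kappa_\beta}\rfloor$ subjects. All other subjects receive the *leader*, which is the policy whose test group enrolled the most in the previous batch. If $\kappa_\beta<K^2$, everyone receives the leader. If the previous batch had no test groups, the leader is arbitrary.

If the leader of batch $\beta$ is optimal, this batch contributes at most $C\kappa_\beta^{-1/2}$ to $R_B$. Otherwise it contributes at most $\ln G$. By Chebyshev's inequality, given $\mathcal F_\beta$ and on $\{\kappa_\beta>0\}$, the leader of batch $\beta+1$ is suboptimal with probability at most $C\kappa_\beta^{-1/2}$.

By Equation 4, the total contribution of all non-empty batches is integrable. Proposition 1(iii), which Section A.1 established for portfolios, gives $\mathcal R_B(M)=O(1)$. ∎
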